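# PPO Fine-Tuning of Diffusion Models: A Weight-Sharing Threshold for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Post-Training of Diffusion Models

**Goal:** Starting from a pretrained sampler, find the *best* trade-off between reward and KL divergence, using only sampled trajectories.

**Background:** PPO (Schulman et al. 2017) is a standard tool for this task (Black et al. 2023; Fan et al. 2023). Jin, Wang, Liang, Zou, Shroff and Liang (2026) show that it reaches a stationary point for samplers between DDIM and DDPM, provided the KL coefficient is large. They ask which parameterization gives global convergence.

**Answer:** Divide the denoising steps into $M$ consecutive blocks and give each block its own adapter. Suppose the adapters can represent the optimum and are well behaved for supervised regression, as linear heads are. Then PPO converges globally once $M$ exceeds a constant times the KL budget of the model. Below a smaller constant times that budget it can be trapped, however many denoising steps are used.

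## What Is Known About Global Convergence?

- **Diffusion fine-tuning.** Han et al. (2024) prove linear convergence of policy iteration over unrestricted controls, for smooth problems with strong regularization. Mou (2025) learns the value function by a PDE method.
- **Parameterized policies.** Agarwal et al. (2021) and Fatkhullin et al. (2023) require the model to approximate the advantage function of *every iterate*. Here it only has to approximate the *optimal policy*. Huang et al. (2026) obtain global guarantees for PPO variants in a study of coverage and reference resets.
- **Closest work.** Bhandari and Russo (2024) exclude bad stationary points when each step has its own parameter, the class contains an optimal policy, and the one-step problems are benign. Chen et al. (2024) give horizon-dependent rates for per-step parameterizations. This paper determines how much sharing is allowed, and its rates do not depend on the horizon.
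- **Borrowed ideas.** Backward induction with a fixed roll-in distribution comes from Bagnell et al. (2003). Exponential weights in time are standard for backward SDEs; see Kerimkulov et al. (2020). Balaji et al. (2022) use separate denoisers for separate noise intervals.

## Questions to Be Answered

- **Convergence:** When does stochastic, clipped PPO find the global optimum with polynomially many trajectories?
- **Parameterization:** How many denoising steps may share their weights?
- **Sampler choice:** How does the answer depend on the stochasticity $\lambda$?

## Reverse Process: Interpolated Sampler with Block Adapters

Number the steps $t=1,\dots,T$ in order of execution. Fix $\lambda>0$ and put
$$\beta=c/T,\qquad \sigma^2=\lambda\beta,\qquad \Lambda=\frac{(1+\lambda)^2}{4\lambda}.$$
A score correction $u_t$ moves the mean of an Euler–Maruyama step by $\frac{1+\lambda}{2}\beta u_t$. The sampler is therefore
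$$x_t=m_t(x_{t-1})+\sigma(a_t+\xi_t),\qquad a_t=\sqrt{\Lambda\beta}\,u_t(x_{t-1}).$$
Here $x_0,\xi_1,\dots,\xi_T$ are independent standard Gaussians in $\mathbb R^d$. The pretrained mean $m_t$ is any measurable map.

- **Blocks.** Split the steps into consecutive blocks $\mathcal T_1,\dots,\mathcal T_M$ of equal length $T/M$.
- **Adapters.** For $t\in\mathcal T_j$, let $u_t=u_t(x;\theta_j)$. The parameter $\theta_j$ lies in a closed convex set $\Theta_j\subset\mathbb R^p$ that contains $0$ and lies in the ball of radius $\ell$ about $0$. Put $\Theta=\prod_j\Theta_j$.
- **Bounds.** Each adapter is $C^1$ in its parameter, with $u_t(x;0)=0$, $|u_t|\le B$ and $\|\nabla_\theta u_t\|_{\rm op}\le L$.
- **Units.** Rescale $\theta$ so that $\Lambda cL^2=M$. This leaves $L\ell$ unchanged and gives
$$\sum_{t\in\mathcal T_j}|\nabla_\theta a_t\,v|^2\le |v_j|^2\quad\text{along every trajectory.}\tag{1}$$

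## RL Objective and KL Budget

Let $P_\theta$ be the trajectory law and let $\widehat D=\frac12\sum_t|a_t|^2$. For $\mu>0$,
$$J(\theta)=\mathbb E_\theta\, r(x_T)-\mu\,\mathrm{KL}(P_\theta\|P_0)=\mathbb E_\theta[r-\mu\widehat D].$$
The **KL budget** is the resulting upper bound on $\widehat D$:
$$\bar D:=\frac{\Lambda cB^2}{2}=\frac{(1+\lambda)^2}{8\lambda}\,cB^2 .$$

The benchmark is the optimum over *all* score corrections. It is given by $V^*_T=r$ and
$$Q_t(x,a)=\mathbb E\,V_t^*\big(m_t(x)+\sigma(a+\xi)\big),\qquad V^*_{t-1}(x)=\max_{a\in\mathbb R^d}\Big\{Q_t(x,a)-\frac\mu2|a|^2\Big\}.$$
Write $a_t^*=\sqrt{\Lambda\beta}\,u_t^*$ for a measurable maximizer, and set $\mathrm{Gap}(\theta)=\mathbb EV_0^*(x_0)-J(\theta)$.

## PPO with Trajectory-Level Clipping

- **Inputs:** step size $\eta$, clip range $\delta\in(0,1)$, number of inner updates $U$, and $\theta^0=0$.
- **In each round:**
  - Set $\theta_{\rm old}$ to the current parameter and draw $U$ independent mini-batches from $P_{\theta_{\rm old}}$.
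  - For each mini-batch in turn, let $G^k$ be the gradient at $\theta^k$ of the average of
  $$\mathrm{Clip}(b,\delta)\,(r-\mu\widehat D),\qquad b=dP_\theta/dP_{\theta_{\rm old}},$$
  where Clip truncates to $[1-\delta,1+\delta]$.
  - Update $\theta^{k+1}=\mathrm{Proj}_\Theta(\theta^k+\eta G^k)$.

This is the algorithm of Jin et al. with two changes: iterates are projected, and each trajectory belongs to one mini-batch. All blocks are trained at once, with one step size and no critic.

## Technical Assumptions

Fix a parameter $\theta^*\in\Theta$ that approximates $u^*$. Along a trajectory of $P_\theta$, put
$$z=\theta-\theta^*,\quad e_t=a_t(\theta)-a_t(\theta^*),\quad \tilde e_t=\nabla_\theta a_t(\theta)\,z,\quad C_j=\mathbb E_\theta\sum_{t\in\mathcal T_j}\langle e_t,\tilde e_t\rangle .$$

**Assumption 1 (Bounded optimum and aligned adapters).** We have $|u_t^*|\le B$. There is $\nu\in(0,1]$ such that, for all $\theta\in\Theta$ and all $j$,
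$$C_j\ge\nu\max\Big\{\mathbb E_\theta\sum_{t\in\mathcal T_j}|e_t|^2,\ \mathbb E_\theta\sum_{t\in\mathcal T_j}|\tilde e_t|^2\Big\}.$$

This says that gradient descent on the supervised least-squares loss would move toward $\theta^*$.

- Linear heads $u=\phi_t(x)\theta_j$ on any frozen network have $\nu=1$, since $e_t=\tilde e_t$.
- Heads $\psi(\phi_t(x)\theta_j)$ with a coordinatewise activation satisfying $\nu\le\psi'\le1$ qualify, by the mean value theorem.

**Assumption 2 (Reward).** One of the following holds.

- **(a)** $r$ is measurable and $|r|\le R$.
- **(b)** $r$ is $L_r$-Lipschitz, every $m_t$ is $\rho$-Lipschitz for some $\rho\ge1$, and $\sigma L_r\rho^T\le\mu\nu/8$. In this case put $R=\sup_\theta\|r\|_{L^4(P_\theta)}$.

For a Lipschitz score, $\rho^T$ stays bounded as $T$ grows, so the inequality in (b) holds for large $T$.

**Assumption 3 (Fisher nondegeneracy).** For some $f>0$ and all $\theta\in\Theta$,
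$$F(\theta):=\mathbb E_\theta[\nabla\log P_\theta\,\nabla\log P_\theta^\top]\succeq fI .$$

This is the Fisher condition of Jin et al. Since $v^\top Fv=\mathbb E_\theta\sum_t|\nabla a_tv|^2$, inequality (1) gives $f\le1$.

**Model error and noise level.** Define
$$\zeta=3\sup_{\theta\in\Theta}\Big\|\sum_t|a_t(\theta^*)-a_t^*|^2\Big\|_{L^2(P_\theta)}+\zeta_T,\qquad \Gamma=2(R+\mu\bar D)\sqrt{Mp}+\mu\sqrt{2\bar D}.$$
Here $\zeta_T=2000\,\bar DR(R+\mu\bar D)/(\mu^2T)$ in case (a), and $\zeta_T=0$ in case (b). Throughout, $\mathcal O(1)$ denotes an absolute constant.

## Main Result: Global Convergence of PPO Fine-Tuning

**Theorem 1.** Let Assumptions 1–3 hold, with $L\ell\le B$, $\eta\le1/\mu$ and
$$M\ge64\,\bar D/\nu^2 .$$
Then, for every $N$,
$$\mathbb E\,\mathrm{Gap}(\theta^N)\le\mu M\exp\Big(-\frac{\eta\mu\nu fN}{8M}\Big)+\mathcal O(1)\frac{M^2}{\nu f}\cdot\frac{\eta U\Gamma^2}{\delta}+\mathcal O(1)\frac{M^2}{\nu^2f}\,\mu\zeta .$$

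- **First term:** optimization error, which decays geometrically from the pretrained model.
- **Second term:** gradient noise and clipping.
- **Third term:** model error. It is zero in case (b) when the adapters represent $u^*$.

For small $\varepsilon$, a suitable $\eta$ makes the first two terms at most $\varepsilon$ after
$$N=\mathcal O(1)\,\frac{M^3U\Gamma^2}{\mu\delta\nu^2f^2\,\varepsilon}\log\frac{\mu M}{\varepsilon}$$
updates, each using one trajectory. This count contains neither $T$ nor $d$, and no factor $e^{R/\mu}$ or density ratio.

## Beyond Fisher Nondegeneracy

Assumption 3 concerns every fine-tuned model. A small change in sampling reduces it to a condition on the pretrained model alone.

**Pretrained roll-in:** For each training trajectory, draw $i$ uniformly from $\{1,\dots,M\}$ and switch off the adapters before block $i$. That is, sample and differentiate with $\theta^{[i]}=(0,\dots,0,\theta_i,\dots,\theta_M)$ in place of $\theta$.

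**Theorem 2.** For linear heads trained with pretrained roll-in, Assumption 3 in Theorem 1 may be replaced by $F(0)\succeq f_0I$. The bound then holds with $\nu=1$ and $f=f_0^2/(2M)$.

With no Fisher condition at all, the original algorithm still converges, though more slowly.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $M\ge64\bar D/\nu^2$. Then
$$\frac1N\sum_{k<N}\mathbb E\,\mathrm{Gap}(\theta^k)\le\mathcal O(1)\frac{9^M}{\nu}\Big(\frac{\ell^2}{\eta N}+\frac{(1+\ell)\eta U\Gamma^2}{\delta}+\frac{\mu\zeta}{\nu}\Big).$$
If $\zeta=0$, every first-order stationary point of $J$ on $\Theta$ is globally optimal.

## Too Much Sharing Hurts

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Fix $\lambda,c,B,\mu,M$ and a multiple $T\ge128\bar D$ of $M$. Both instances below have $d=p=1$, affine pretrained means and linear heads. Both satisfy Assumptions 1 and 2(b) with $\nu=1$, $\zeta=0$ and $L\ell=B$.

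**(i) Too few blocks.** If $M\le\bar D/C_0$, there is an instance satisfying Assumption 3 with $f=1/9$ in which $J$ has a local maximum with gap at least $\mu\bar D/(165M)$. Moreover,
$$\mathbb P\Big(\min_{k\le N}\mathrm{Gap}(\theta^k)<\frac{\mu\bar D}{165M}\Big)\le C'N\eta^2,$$
where $C'$ does not depend on $N$ or $\eta$. After its blocks are subdivided into at least $64\bar D$ equal blocks in total, the same instance satisfies the hypotheses of Theorem 1.

**(ii) No Fisher condition.** If $\bar D\ge C_0$, there is an instance in which, after $n$ trajectories, the gap is at least $\mu\bar D/4$ with probability at least $1-ne^{-\bar D/16}$.

Step sizes of order $(\log N)/N$ thus succeed above the threshold and can fail below it. Part (ii) shows that, for $M\asymp\bar D$, the exponential factor in Theorem 3 is unavoidable.

## Effect of λ, μ and T

For linear heads, the number of blocks needed in the worst case is
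$$M^*\asymp 1+\frac{(1+\lambda)^2}{\lambda}\,cB^2 .$$

- **Stochasticity.** At fixed $B$, this expression is smallest at DDPM ($\lambda=1$) and is invariant under $\lambda\mapsto1/\lambda$. It diverges like $1/\lambda$ toward DDIM. This compares worst cases; for a particular reward, the required $B$ also depends on $\lambda$.
- **KL coefficient.** Every $\mu>0$ is allowed. A smaller $\mu$ generally enlarges $u^*$, which calls for more blocks.
- **Denoising steps.** Increasing $T$ reduces $\zeta_T$. It does not remove the traps caused by sharing.

## Theoretical Challenges

Propositions 1 and 2 use Assumptions 1 and 2 and $M\ge64\bar D/\nu^2$. Norms $\|\cdot\|_2$ are taken in $L^2(P_\theta)$. By (1), the error energy of a block satisfies
$$X_j:=\sum_{t\in\mathcal T_j}|e_t|^2\le\min\{|z_j|^2,\ 8\bar D/M\}\le\nu^2/8.\tag{2}$$

**Challenge 1: Only the optimal policy is representable.**

- The value functions of the iterates may be arbitrarily complicated.
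- **Technique:** Work only with the optimal value, through the local gap
$$g_t(x,a)=V^*_{t-1}(x)-Q_t(x,a)+\tfrac\mu2|a|^2\ge0.$$

**Proposition 1 (Nearly quadratic gaps).** We have $\mathrm{Gap}(\theta)=\mathbb E_\theta\sum_tg_t(x_{t-1},a_t)$. There are random variables $d_t\ge0$ with $\|\sum_td_t^2\|_2\le\zeta$ such that
$$|\nabla_ag_t/\mu-e_t|\le\tfrac\nu8|e_t|+d_t,\qquad g_t/\mu\le|e_t|^2+2d_t^2 .$$

**Challenge 2: Gradients can point away from the optimum.**

- Early steps are rewarded for avoiding states where later steps are still poorly trained.
- **Technique:** This interference runs in one time direction, and it is quadratic in the later errors.

For a set $I$ of blocks, let $z_I$ be $z$ with the other blocks set to zero, and let $C_I=\sum_{i\in I}C_i$.

**Proposition 2 (One-sided interference).** If $\zeta\le1$ and $j=\min I$, then
$$-\frac1\mu\langle\nabla J(\theta),z_I\rangle\ge\frac78C_I-\sqrt{\frac{C_I}\nu}\,\Big(\Big\|\sum_{i\ge j}X_i\Big\|_2+3\sqrt\zeta\Big).$$

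**Challenge 3: Clipping biases the gradient.**

- **Technique:** Bound the probability of clipping by a Hellinger distance.

**Proposition 3 (PPO step).** Let $\mathscr F_k$ be the history before mini-batch $k$ is used. Then
$$\mathbb E[|G^k|^2\mid\mathscr F_k]\le6\Gamma^2,\qquad \mathbb E\big|\mathbb E[G^k\mid\mathscr F_k]-\nabla J(\theta^k)\big|\le23\,\eta U\Gamma^2/\delta .$$

## Step 1: Local Gaps (Proposition 1)

The identity follows by telescoping $V_t^*(x_t)$.

Put $\alpha_t=a_t(\theta^*)-a_t^*$ and $\bar e_t=a_t-a_t^*=e_t+\alpha_t$. Then $|\bar e_t|^2\le8\bar D/T\le1$. Let $h_t$ be the maximum of $\|\nabla_a^2Q_t\|$ on the segment from $a_t^*$ to $a_t$. Both $g_t$ and $\nabla_ag_t$ vanish at $a_t^*$, so
$$|\nabla_ag_t-\mu\bar e_t|\le h_t|\bar e_t|,\qquad g_t\le\tfrac12(\mu+h_t)|\bar e_t|^2 .$$
Define
$$d_t=\tfrac98|\alpha_t|+(h_t/\mu-\nu/8)_+|\bar e_t| .$$
The gradient bound follows at once. Also,
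$$g_t/\mu\le\tfrac12\big(\tfrac98|e_t|+d_t\big)^2\le|e_t|^2+2d_t^2.$$
It remains to bound $\sum_t d_t^2$.

**Case (b).** By backward induction, each $V_t^*$ is $L_r\rho^T$-Lipschitz. Gaussian integration by parts gives $h_t\le\sigma L_r\rho^T\le\mu\nu/8$. Hence $d_t=\frac98|\alpha_t|$, which suffices.

**Case (a).** Let $v_t=\mathrm{Var}_\theta(V_t^*(x_t)\mid x_{t-1})$. For $|y|\le1$ and a unit vector $w$, the quantity $w^\top\nabla_a^2Q_t(x_{t-1},a_t+y)\,w$ is the conditional covariance of $V_t^*(x_t)$ with the mean-zero variable
$$e^{\langle y,\xi_t\rangle-|y|^2/2}\big(\langle w,\xi_t-y\rangle^2-1\big).$$
This variable has second moment $e^{|y|^2}(2+4\langle w,y\rangle^2+\langle w,y\rangle^4)<20$. Thus $h_t^2\le20v_t$.

Let $W_t=R-V_t^*(x_t)\in[0,2R]$. Since $g_t\ge0$, we have $\mathbb E[W_t\mid x_{t-1}]\ge W_{t-1}-\frac\mu2|a_t|^2$. Therefore
$$\mathbb E[W_t^2\mid x_{t-1}]\ge v_t+W_{t-1}^2-2R\mu|a_t|^2 .$$
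Summing gives $\mathbb E[\sum_{s\ge t}v_s\mid x_{t-1}]\le K:=4R(R+\mu\bar D)$. It follows that
$$\mathbb E\Big(\sum_tv_t\Big)^2\le2\,\mathbb E\sum_tv_t\sum_{s\ge t}v_s\le2K^2 .$$
Finally, $d_t^2\le3|\alpha_t|^2+320\bar Dv_t/(\mu^2T)$, and $320\cdot4\sqrt2<2000$. ∎

We will use the consequence
$$\mathrm{Gap}(\theta)\le\mu\Big(\sum_j\mathbb E_\theta X_j+2\zeta\Big).\tag{3}$$
By (2) and (3), Theorems 1–3 are trivial when $\zeta>1$. From now on assume $\zeta\le1$.

## Step 2: Interference Between Blocks (Proposition 2)

Differentiate the gap identity in the direction $z_I$, holding the trajectory fixed. This is justified because $g_t$, $\nabla_ag_t$ and $\nabla_\theta a_t$ are bounded. The result is
$$-\langle\nabla J,z_I\rangle=\mathbb E\sum_{t\in\mathcal T_I}\langle\nabla_ag_t,\tilde e_t\rangle+\mathbb E\Big[Z_I\sum_tg_t\Big],\qquad Z_I=\sum_{t\in\mathcal T_I}\langle\tilde e_t,\xi_t\rangle,$$
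where $\mathcal T_I=\bigcup_{i\in I}\mathcal T_i$.

**First term.** By Proposition 1, Cauchy–Schwarz and Assumption 1, it is at least
$$\mu\Big(C_I-\tfrac18C_I-\sqrt{\zeta C_I/\nu}\Big).$$

**Second term.** $Z_I$ is a sum of martingale differences starting in block $j$. It is therefore uncorrelated with all gaps before that block, and $\mathbb EZ_I^2\le C_I/\nu$. By Proposition 1, the term has absolute value at most
$$\mu\sqrt{C_I/\nu}\,\Big(\Big\|\sum_{i\ge j}X_i\Big\|_2+2\zeta\Big).$$
Combine the two bounds and use $\zeta\le\sqrt\zeta$. ∎

## Step 3: Noise and Clipping (Proposition 3)

The on-policy estimator
$$H=(r-\mu\widehat D)\nabla\log P_\theta-\mu\nabla\widehat D$$
has mean $\nabla J(\theta)$ under $P_\theta$.

By (1), each coordinate of $\nabla\log P_\theta=\sum_t\nabla a_t^\top\xi_t$ is sub-Gaussian with variance proxy $1$, so its fourth moment is at most $16$. Hence $\|\nabla\log P_\theta\|_{L^4}\le2\sqrt{Mp}$. Inequality (1) also gives $|\nabla\widehat D|\le\sqrt{2\bar D}$. Thus $\|H\|_2\le\Gamma$.

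By Jensen's inequality it suffices to treat a mini-batch of size one. Let $A=\{|b-1|\ge\delta\}$.

- Off $A$, we have $G=bH$ with $b\le2$.
- On $A$, we have $G=-\mathrm{Clip}(b,\delta)\mu\nabla\widehat D$, so $|G|\le2\Gamma$.

Therefore $\mathbb E_{\rm old}|G|^2\le2\Gamma^2+4\Gamma^2$.

On $A$ we have $|\sqrt b-1|\ge\frac\delta4\max\{1,\sqrt b\}$. Moreover,
$$\mathbb E_{\rm old}(\sqrt b-1)^2\le\mathrm{KL}(P_\theta\|P_{\rm old})\le\tfrac12|\theta-\theta_{\rm old}|^2 .$$
So $P_\theta(A)$ and $P_{\rm old}(A)$ are both at most $8|\theta-\theta_{\rm old}|^2/\delta^2$. The bias is then at most
$$\Gamma\sqrt{P_\theta(A)}+2\Gamma\sqrt{P_{\rm old}(A)}\le9\Gamma|\theta-\theta_{\rm old}|/\delta .$$
Conclude with $\mathbb E|\theta^k-\theta_{\rm old}|\le\sqrt6\,\eta U\Gamma$. ∎

## Step 4: A Saturating Potential (Theorems 1 and 2)

Let $s=\nu^2/4$ and define the tail errors $S_j=\sum_{i\ge j}|z_i|^2$. Since $L\ell\le B$,
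$$|z_j|^2\le4\ell^2\le8\bar D/M\le s/2.$$

**Small tails contract, whatever the earlier blocks do.** Suppose $S_j\le s$, and take $I=\{j,\dots,M\}$. By (2) and Assumption 1,
$$\Big\|\sum_{i\ge j}X_i\Big\|_2^2\le S_j\,\mathbb E\sum_{i\ge j}X_i\le sC_I/\nu .$$
Proposition 2 now gives
$$-\frac1\mu\langle\nabla J,z_I\rangle\ge\frac38C_I-3\sqrt{\frac{\zeta C_I}\nu}\ge\frac{C_I}4-\frac{18\zeta}\nu .\tag{4}$$
Assumptions 1 and 3 give $C_I\ge\nu fS_j$. Hence
$$-\frac1\mu\langle\nabla J,z_{\ge j}\rangle\ge\frac{\nu f}4S_j-\frac{18\zeta}\nu\qquad\text{whenever }S_j\le s.\tag{5}$$

**A potential that ignores large tails.** Define $\chi$ by $\chi(0)=0$ and $\chi'(S)=(1-S/s)_+$, and put
$$Y(\theta)=\sum_{j=1}^M\chi(S_j).$$
The function $\chi$ is concave and nondecreasing, with $\chi(S)\le\min\{S,s/2\}$. We claim that
$$\sum_j\chi'(S_j)S_j\ge\frac Y{4M},\qquad |z|^2\le\frac43Y.\tag{6}$$

For the first inequality there are two cases.

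- If $S_1\le3s/4$, the term $j=1$ is at least $S_1/4\ge Y/(4M)$.
- Otherwise, take the largest $j$ with $S_j\ge s/4$. Consecutive tails differ by at most $s/2$, so $S_j\le3s/4$. This term is at least $3s/16\ge3Y/(8M)$.

The second inequality follows from $\chi(S_j)\ge\chi(|z_j|^2)\ge\frac34|z_j|^2$.

**One update.** Projection acts separately on each block and does not increase the distance to $\theta_j^*$. By concavity and monotonicity of $\chi$,
$$Y(\theta^{k+1})\le Y(\theta^k)+\sum_j\chi'(S_j)\big(2\eta\langle G^k,z_{\ge j}\rangle+\eta^2|G^k|^2\big).$$
Only indices with $S_j<s$ contribute. For these, (5) applies and $|z_{\ge j}|\le\frac12$. Proposition 3 and (6) give
$$\mathbb EY(\theta^{k+1})\le\Big(1-\frac{\eta\mu\nu f}{8M}\Big)\mathbb EY(\theta^k)+M\Big(\frac{36\eta\mu\zeta}\nu+\frac{29\eta^2U\Gamma^2}\delta\Big).$$
Iterate from $Y(\theta^0)\le M/8$. By (2), (3) and (6), $\mathrm{Gap}\le\mu(\frac43Y+2\zeta)$. This proves Theorem 1. ∎

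**Pretrained roll-in.** Conditioning on $i$ shows that Proposition 3 holds with $J$ replaced by $\bar J(\theta)=\frac1M\sum_iJ(\theta^{[i]})$. It therefore suffices to prove (5) for $\bar J$.

Suppose $S_j\le s$. Apply (4) at each $\theta^{[i]}$, to the tail starting at $\max\{i,j\}$. Dropping nonnegative terms gives
$$-\frac1\mu\langle\nabla\bar J,z_{\ge j}\rangle\ge\frac1{4M}\sum_{i\ge j}C_i(\theta^{[i]})-18\zeta .$$

Up to the end of block $i$, the laws $P_0$ and $P_{\theta^{[i]}}$ differ only in that block. On this part of the trajectory,
$$\frac{dP_0}{dP_{\theta^{[i]}}}=\exp\Big(-\sum_{t\in\mathcal T_i}\big(\langle a_t,\xi_t\rangle+\tfrac12|a_t|^2\big)\Big).$$
Its square is an exponential martingale times $\exp(\sum_{\mathcal T_i}|a_t|^2)$, so its second moment is at most $e^{2\bar D/M}\le2$. For linear heads, Cauchy–Schwarz and (2) give
$$f_0^2|z_i|^4\le(\mathbb E_0X_i)^2\le2\,\mathbb E_{\theta^{[i]}}X_i^2\le2|z_i|^2C_i(\theta^{[i]}).$$
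This yields (5) with $f=f_0^2/(2M)$ and proves Theorem 2. ∎

## Step 5: Geometric Weights (Theorem 3)

By (2) and Assumption 1, $\|X_i\|_2\le\sqrt{\nu C_i/8}$. Proposition 2 with $I=\{j\}$ gives
$$-\frac1\mu\langle\nabla_jJ,z_j\rangle\ge\frac78C_j-\frac1{\sqrt8}\sum_{i\ge j}\sqrt{C_iC_j}-3\sqrt{\frac{\zeta C_j}\nu}.$$
Put $y_j=3^j\sqrt{C_j}$. Then
$$\sum_j\sum_{i\ge j}9^j\sqrt{C_iC_j}=\sum_j\sum_{i\ge j}3^{j-i}y_iy_j\le\frac32\sum_jy_j^2 .$$
Now $\frac78-\frac3{2\sqrt8}>\frac13$ and $3\sqrt{\zeta C_j/\nu}\le C_j/12+27\zeta/\nu$. Therefore
$$-\frac1\mu\sum_j9^j\langle\nabla_jJ,z_j\rangle\ge\sum_j9^j\Big(\frac{C_j}4-\frac{27\zeta}\nu\Big).\tag{7}$$

Use the potential $\widetilde Y=\sum_j9^j|z_j|^2$, which starts below $2\cdot9^M\ell^2$. By (7), Proposition 3 and $|z_j|\le2\ell$,
$$\mathbb E\widetilde Y(\theta^{k+1})\le\mathbb E\widetilde Y(\theta^k)-\frac{\eta\mu}2\,\mathbb E\sum_jC_j+\mathcal O(1)\,9^M\Big(\frac{\eta\mu\zeta}\nu+\frac{(1+\ell)\eta^2U\Gamma^2}\delta\Big).$$
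Sum over $k$. The stated bound follows from $\mathrm{Gap}\le\mu(\sum_jC_j/\nu+2\zeta)$, a consequence of (3).

At a stationary point on the product set $\Theta$, we have $\langle\nabla_jJ,z_j\rangle\ge0$ for every $j$. If $\zeta=0$, then (7) forces every $C_j$ to vanish, so the gap is zero. ∎

## Step 6: Lower Bounds (Theorem 4)

We describe the heads with $\theta_j\in[-1,1]$ and $L=B$. Passing to the units of (1) changes only $C'$.

### Part (i)

**Construction.** Let $n=T/M$ and $\gamma=\sqrt{2\bar D/(9M)}$. Then $n\ge576\gamma^2$, and $\gamma$ is large when $C_0$ is large.

Let $m_t\equiv0$ at the first step of the last block, and let $m_t(x)=x$ at all other steps. After $i$ steps of the last block, write $w_i=x/(\sigma\sqrt n)$, with $w_0=0$. Put
$$y_i=\frac\gamma{100}+w_i-\frac{2\gamma i}n,\qquad r=\mu\,(2\gamma w_n+\gamma|y_n|).$$
Then $\sigma L_r=3\gamma\mu/\sqrt n\le\mu/8$, so Assumption 2(b) holds.

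**The optimal policy.** Before the last block the optimal shift is zero. Within that block, write the shift as $(2\gamma+q)/\sqrt n$, so that
$$y_{i+1}=y_i+q/n+\xi/\sqrt n .$$
Up to an additive constant and the factor $\mu$, the objective is $\mathbb E[\gamma|y_n|-\sum q^2/(2n)]$.

The value functions $\Phi_i$ of this problem are even, convex and $\gamma$-Lipschitz, by backward induction. They satisfy
$$0\le\Phi_i(y)-\gamma|y|-\frac{\gamma^2(n-i)}{2n}\le\log2 .$$
The lower bound comes from the constant control $q=\pm\gamma$. The upper bound comes from the Gibbs variational principle and $e^{\gamma|y|}\le e^{\gamma y}+e^{-\gamma y}$.

Let $\bar\Phi(y)=\mathbb E\,\Phi_{i+1}(y+\xi/\sqrt n)$. For $y>0$,
$$\bar\Phi(y)-\bar\Phi(0)\ge\gamma y-\log2-\gamma/\sqrt n\ge\gamma y-1 .$$
By convexity, $\bar\Phi'(y)\ge\gamma-1/y$.

The one-step problem is strictly concave, by the Hessian bound of Step 1(b). Its solution $q_i(y)$ is odd, is nonnegative for $y>0$, and satisfies $q_i=\bar\Phi'(y+q_i/n)$. Hence
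$$|q_i|\le\gamma,\qquad q_i(y)\ge\gamma-1/y\quad\text{for }y>0.\tag{8}$$

**The heads.** In the last block take
$$u=\theta_MB\,\frac{2\gamma+q_i(y_i)}{3\gamma},$$
and in the other blocks take $u=\theta_jB$. Then $\theta^*=(0,\dots,0,1)$ represents the optimum exactly. Every feature lies in $[B/3,B]$, so $f=1/9$. Both properties survive subdivision of the blocks.

The gap equals $\frac{\mu\bar D}M\sum_{j<M}\theta_j^2+\Psi(\theta_M)$ for a $C^1$ function $\Psi$. Since $\|\nabla_a^2Q_t\|\le\mu/8$,
$$\frac78\le\frac{\Psi(\vartheta)}{\frac\mu2(1-\vartheta)^2A(\vartheta)}\le\frac98\quad(\vartheta<1),\qquad A(\vartheta):=\mathbb E_\vartheta\frac1n\sum_{i<n}(2\gamma+q_i)^2\in[\gamma^2,9\gamma^2].$$

**A barrier.** Let $o(1)$ refer to $\gamma\to\infty$, uniformly in $n$. By Kolmogorov's inequality, with probability $1-o(1)$ all partial sums of $\xi/\sqrt n$ in the block have size at most $\gamma/200$. On this event, (8) gives the following.

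- At $\vartheta=3/4$, the drift of $y$ is $(3q_i-2\gamma)/4$, which is nonnegative while $y_i\ge\gamma/200$. By induction, $y_i\ge\gamma/200$ throughout. So $A(3/4)\ge(9-o(1))\gamma^2$.
- At $\vartheta=1/2$, the drift is at most $-\gamma/2$. Thus $y_i\le-\gamma/200$ for $i\ge n/25$. So $A(1/2)\le(33/25+o(1))\gamma^2$.

For large $C_0$, it follows that
$$\Psi(3/4)\ge0.24\,\mu\gamma^2>0.19\,\mu\gamma^2\ge\Psi(1/2).$$
The minimum of $\Psi$ on $[-1,3/4]$ is therefore attained to the left of $3/4$. This gives a local maximum of $J$ on $\Theta$. On that whole interval,
$$\Psi\ge\frac{7\mu\gamma^2}{256}\ge\frac{\mu\bar D}{165M}.$$

**PPO stays behind the barrier.** By the mean value theorem and continuity, $\Psi'>0$ on some interval $[\vartheta_-,\vartheta_+]\subset(1/2,3/4)$. Stop the algorithm when $\theta_M$ first exceeds $\vartheta_+$, and consider the function $(\theta_M-\vartheta_-)_+^2$.

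This function starts at zero and has a Lipschitz derivative. Projection does not increase it. Before the stopping time, its derivative times $\partial_MJ$ is nonpositive. By Proposition 3, its stopped expectation grows by at most a constant times $\eta^2$ per update. Markov's inequality bounds the probability of stopping within $N$ updates by $C'N\eta^2$. ∎

### Part (ii)

Let $m_1\equiv0$, and let $m_t(x)=x$ afterward. With $\gamma=\sqrt{2\bar D}$, take
$$r=\mu\gamma\Big(\frac{x_T}{\sigma\sqrt T}-\frac\gamma4\Big)_+ .$$
Assumption 2(b) holds. The first-order condition gives $|a_t^*|\le\gamma/\sqrt T$, that is, $|u_t^*|\le B$. Use the heads $u_t=\theta_ju_t^*$.

The constant shift $\gamma/\sqrt T$ has objective value at least $\mu\gamma^2/4=\mu\bar D/2$. On the other hand, $J(0)\le\mu\gamma e^{-\gamma^2/32}\le\mu\bar D/4$ for large $C_0$.

At $\theta=0$, a trajectory with $r=0$ contributes a zero gradient. Under $P_0$, the reward is nonzero with probability at most $e^{-\bar D/16}$. By a union bound, PPO is still at $\theta=0$ with the stated probability. ∎

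## Conclusion

- Clipped stochastic PPO finds the global optimum, up to model error, when aligned adapters are untied across enough blocks. Under Fisher nondegeneracy, the number of trajectories is polynomial and independent of $T$.
- **Insights:**
  - For linear heads, a block can safely spend a constant amount of KL, and in the worst case no more.
  - With pretrained roll-in, linear features need to be well conditioned only under the pretrained model.
  - At a fixed score budget, the threshold is lowest near DDPM.
- **Future Work:**
  - Sharpen the powers of $M$, which are not optimized here.
  - Remove the projection and allow several passes over a batch.
  - Treat deep adapters outside Assumption 1, and discrete diffusion.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
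- Balaji et al. (2022). eDiff-I: Text-to-image diffusion models with an ensemble of expert denoisers.
- Bhandari, Russo (2024). Global optimality guarantees for policy gradient methods. *Operations Research*.
- Black et al. (2023). Training diffusion models with reinforcement learning.
- Chen, Hu, Zhao (2024). Landscape of policy optimization for finite horizon MDPs with general state and action.
- Fan et al. (2023). DPOK: Reinforcement learning for fine-tuning text-to-image diffusion models. *NeurIPS*.
- Fatkhullin, Barakat, Kireeva, He (2023). Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*.
- Han, Razaviyayn, Xu (2024). Stochastic control for fine-tuning diffusion models. arXiv:2412.18164.
- Huang, Jiang, Kakade, Malladi, Krishnamurthy, Foster (2026). A theory of policy optimization in post-training. arXiv:2611.14467.
- Jin, Wang, Liang, Zou, Shroff, Liang (2026). PPO fine-tuning of diffusion models: Provable convergence across interpolated trajectories.
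- Kerimkulov, Šiška, Szpruch (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM J. Control Optim.*
- Mou (2025). Is RL fine-tuning harder than regression? arXiv:2509.02528.
- Schulman et al. (2017). Proximal policy optimization algorithms.
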